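# Two decoupled rounds suffice: the number of tensor-times-vector operations needed for near-best rank-one approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for the best rank-one approximation of a tensor spend most of their time on tensor-times-vector chain (TTVc) operations, and decoupling algorithms are designed to run these operations in parallel. We determine how many of them the problem requires in the worst case. Fix the order $d\ge3$, let the dimensions be at least $\varepsilon^{-2/d}$, and ask for a rank-one tensor whose squared Frobenius error is within a factor $1+\varepsilon$ of the optimum with probability $2/3$. For the vector-valued TTVc of the higher-order power method, $\Theta(\varepsilon^{-2+2/d})$ operations are necessary and sufficient. For the matrix-valued TTVc of the higher-order self-consistent field algorithm, the answer is $\varepsilon^{-2+4/d}$ up to a polylogarithmic factor. Both upper bounds use only two rounds of mutually independent operations, whereas the lower bounds allow unlimited adaptivity and hold for symmetric tensors. The same results hold for any fixed Tucker rank or border CP rank. Only TTVc operations are counted: the remaining computation is done in exact arithmetic and includes searches of exponential size.

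## 1. Introduction

The best rank-one approximation of a higher-order tensor plays the role that the leading singular pair plays for a matrix. It is usually computed by the higher-order power method (HOPM) [2], the alternating singular value decomposition (ASVD) [2, 4], or the generalized Rayleigh quotient iteration (GRQI) [3]. These methods access the tensor through TTVc operations, which contract it with vectors along all but one or two modes. In HOPM and ASVD, each contraction has to wait for the previous one.

Xiao, Li and Yang [1] identified this dependence as the obstacle to parallel efficiency and asked for *decoupling algorithms*. Their higher-order self-consistent field (HOSCF) algorithm assembles a matrix $J(x)$ from $\binom d2$ independent matrix-valued contractions and updates all factors from one eigenvector. In their single-core experiments, these contractions take over 99% of the running time. Their convergence theorem is local and assumes a gap condition. The global theory of HOPM gives convergence to a stationary point [5], and the exact problem is NP-hard [6]. Two questions therefore remain. How many TTVc operations are needed to come close to the *best* approximation? How many of them have to be sequential?

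For matrices, the first question is settled up to a logarithm. Relative error $1+\varepsilon$ in the Frobenius norm costs $\varepsilon^{-1/3}$ matrix–vector products, and this is attained by the sequential Krylov iteration [7, 8]. For tensors, the closest algorithmic work is that of Song, Woodruff and Zhong [9], who obtain relative error by restricting each factor to a subspace of dimension $O(1/\varepsilon)$. They measure running time. Reading a core of that size would take $O(\varepsilon^{-(d-1)})$ vector-valued contractions. Lower bounds for finding a planted spike are known for matrix–vector products [10] and for tensor algorithms with bounded memory [11], and the recent preprint [12] gives the optimal number of vector contractions for spherical tensor PCA. We know of no earlier matching bounds for the approximation of an arbitrary tensor.

In this paper, we answer both questions. Let $Q_r(\varepsilon,N)$ be the worst-case number of TTVc operations with $r$ free modes that a randomized algorithm needs to reach relative error $1+\varepsilon$ on $N\times\dots\times N$ tensors. For fixed $d\ge3$, $0<\varepsilon\le1$ and $K_*=\min\{N,\varepsilon^{-2/d}\}$, we prove

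$$
cK_*^{d-1}\le Q_1\le CK_*^{d-1},\qquad cK_*^{d-2}\le Q_2\le CK_*^{d-2}\log^6(2/\varepsilon). \tag{1.1}
$$

For third-order tensors, the exponents of $1/\varepsilon$ are $4/3$ and $2/3$. For every order they stay below $2$. The upper bounds are attained in two rounds of independent operations. Thus no coupling of the updates can save more than a constant factor when $r=1$, or more than a polylogarithmic factor when $r=2$. The bounds also hold for any fixed Tucker rank or border CP rank. They concern access to the tensor, and they do not give a polynomial-time algorithm.

Section 2 defines the model. Section 3 reduces the problem to recovering a small core exactly and the rest of the tensor in the spectral norm. Section 4 presents the algorithm, and Section 5 analyzes its error. The lower bounds are proved in Section 6, and Section 7 concludes.

## 2. Preliminaries

The input $\mathcal A$ is a real tensor of order $d\ge3$ with all dimensions equal to $N$. Unequal dimensions can be padded with zeros. We write $A_{(j)}$ for its mode-$j$ matricization and

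$$
\|\mathcal A\|_\sigma=\max_{\|u_1\|=\dots=\|u_d\|=1}|\langle\mathcal A,u_1\circ\dots\circ u_d\rangle|
$$

for its spectral norm. Restricting each $u_j$ to a $1/(2d)$-net of the unit sphere lowers this maximum by at most a factor $2$. In dimension $k$ there is such a net with at most $(1+4d)^k$ points. For matrices, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_{S_p}$ are the operator, nuclear and Schatten norms.

Fix $R\ge1$. Let $\mathsf M$ be either the set of tensors with $\operatorname{rank}X_{(j)}\le R$ for all $j$ (Tucker format), or the closure of the set of sums of $R$ rank-one tensors (CP format). For $R=1$, both are the set of tensors of rank at most one. In either case, $\mathsf M$ is closed, is preserved by linear maps in any mode, and consists of tensors whose mode matricizations have rank at most $R$. Put

$$
\nu=\min_{\mathcal X\in\mathsf M}\|\mathcal A-\mathcal X\|_F .
$$

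We call $\mathcal X\in\mathsf M$ an *$\varepsilon$-best approximation* if $\|\mathcal A-\mathcal X\|_F^2\le(1+\varepsilon)\nu^2$.

A *query of type $r$* selects $r$ free modes, supplies a vector for each other mode, and returns the TTVc. An update of HOPM is one query of type 1. Each off-diagonal block of the matrix $J(x)$ in [1] is one query of type 2. A *round* is a batch of queries that are all chosen before any of them is answered. We define $Q_r(\varepsilon,N)$ as the least number of type-$r$ queries with which some randomized algorithm, in any number of rounds, returns an $\varepsilon$-best approximation of every input with probability at least $2/3$.

The letters $C$ and $c$ denote positive constants that depend only on $d$ and $R$. We use the symmetrization, contraction, bounded differences and Efron–Stein inequalities, and the variational formula for relative entropy [17, 18]. We also use the following facts.

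**(F1) Hypercontractivity** [17]. If $f$ is a Euclidean-space-valued multilinear function of $m$ independent standard Gaussian vectors, then $(\mathbb E\|f\|^p)^{1/p}\le(p-1)^{m/2}(\mathbb E\|f\|^2)^{1/2}$ for $p\ge2$.

**(F2) Sudakov's inequality** [17]. Suppose that a compact set $\mathsf S$ has Gaussian width $\mathbb E\sup_{s\in\mathsf S}\langle\gamma,s\rangle\le\Lambda$. Then for each $h\ge1$ it has a subset of at most $e^h$ points with covering radius at most $C\Lambda/\sqrt h$.

**(F3) Matrix Rosenthal inequality** [19]. For independent centered random matrices $X_t$ and $p\ge2$, the quantity $(\mathbb E\|\sum_tX_t\|_{S_p}^p)^{1/p}$ is at most

$$
C\sqrt p\,\Big(\big\|(\textstyle\sum_t\mathbb EX_tX_t^T)^{1/2}\big\|_{S_p}+\big\|(\sum_t\mathbb EX_t^TX_t)^{1/2}\big\|_{S_p}\Big)+Cp\,\big(\sum_t\mathbb E\|X_t\|_{S_p}^p\big)^{1/p}.
$$

**(F4) The sphere.** If $x$ is uniform on $\mathbb S^{n-1}$, then $\operatorname{Var}(x^TBx)\le2\|B\|_F^2/n^2$ and $\mathbb Ee^{\langle v,x\rangle}\le e^{\|v\|^2/(2n)}$. Averaging the latter over $v\sim N(0,nH/2)$ gives

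$$
\mathbb E\exp(n\,x^THx/4)\le\exp(\operatorname{tr}H/2)\qquad\text{for }0\preceq H\preceq I. \tag{2.1}
$$

A uniform point of $(\mathbb S^{n-1})^d$ lies at Euclidean distance at least $t$ from a given set of measure at least $1/2$ with probability at most $Ce^{-cnt^2}$ [20].

## 3. A bridge between near-best approximation and spectral-norm recovery

The first-order optimality condition forces a best approximation to be small in every direction in which a matricization of $\mathcal A$ is small. Errors in those directions therefore have only a second-order effect, as the following theorem shows.

**Theorem 1.** *Let $\Pi_1,\dots,\Pi_d$ be orthogonal projectors with $\|(I-\Pi_j)A_{(j)}\|_2\le w$, and let $\mathbf P=\Pi_1\otimes\dots\otimes\Pi_d$. Suppose that*

$$
\mathbf P\hat{\mathcal A}=\mathbf P\mathcal A\qquad\text{and}\qquad\|\hat{\mathcal A}-\mathcal A\|_\sigma\le\delta .
$$

*Then every best approximation $\hat{\mathcal X}\in\mathsf M$ of $\hat{\mathcal A}$ satisfies*

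$$
\|\mathcal A-\hat{\mathcal X}\|_F^2\le\nu^2+4dR^d\,\delta(w+\delta).
$$

*Proof.* Let $\mathcal D=\hat{\mathcal A}-\mathcal A$. Every $\mathcal Y\in\mathsf M$ is a sum of at most $R^d$ mutually orthogonal rank-one tensors, so

$$
|\langle\mathcal D,\mathcal Y\rangle|\le R^{d/2}\delta\|\mathcal Y\|_F. \tag{3.1}
$$

Let $\mathcal X$ be a best approximation of $\mathcal B\in\{\mathcal A,\hat{\mathcal A}\}$, and obtain $\mathcal Y_j$ by applying $I-\Pi_j$ to mode $j$ of $\mathcal X$. Since $\mathcal X+t\mathcal Y_j\in\mathsf M$ for all real $t$, we have $\langle\mathcal B-\mathcal X,\mathcal Y_j\rangle=0$. Hence

$$
\|\mathcal Y_j\|_F^2=\langle\mathcal X,\mathcal Y_j\rangle=\langle\mathcal B,\mathcal Y_j\rangle\le(\sqrt R\,w+R^{d/2}\delta)\|\mathcal Y_j\|_F ,
$$

and so $\|\mathcal Y_j\|_F\le R^{d/2}(w+\delta)$.

The tensor $\mathcal X-\mathbf P\mathcal X$ is the sum over $j$ of $\mathcal Y_j$ with $\Pi_1,\dots,\Pi_{j-1}$ applied to its first $j-1$ modes. As $\mathbf P\mathcal D=0$, inequality (3.1) gives $|\langle\mathcal D,\mathcal X\rangle|\le dR^d\delta(w+\delta)$.

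Finally, $\|\mathcal A-\mathcal X\|_F^2-\|\hat{\mathcal A}-\mathcal X\|_F^2-2\langle\mathcal D,\mathcal X\rangle$ does not depend on $\mathcal X$. If $\mathcal X_*$ is a best approximation of $\mathcal A$, the optimality of $\hat{\mathcal X}$ yields $\|\mathcal A-\hat{\mathcal X}\|_F^2-\nu^2\le2\langle\mathcal D,\hat{\mathcal X}-\mathcal X_*\rangle$. ∎

With projectors of rank $K$, we will reach $w\approx\nu K^{-1/2}$ and $\delta\approx\nu K^{-(d-1)/2}$. The excess error is then about $\nu^2K^{-d/2}$, so a core of side $\varepsilon^{-2/d}$ is enough.

## 4. The two-round decoupling algorithm

### 4.1. The algorithm

A *probe* is a query whose vectors are independent standard Gaussians. A type-2 query can simulate a type-1 query, by contracting one more mode afterwards. The first round is a randomized range finder [13] with rank-one test vectors [14]. The second round reads the core and probes the rest of the tensor.

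For $r=2$, we split the rest as follows. Write $I=\Pi_j+\Pi_j^\perp$ in every mode and expand $\mathcal A$ into $2^d$ terms. Let $\mathcal A^0$ be the sum of the terms with at most one factor $\Pi^\perp$. Group the other terms by the first two modes $i<j$ that carry $\Pi^\perp$. This gives

$$
\mathcal A=\mathcal A^0+\sum_{i<j}\mathbf P^{ij}\mathcal A, \tag{4.1}
$$

where $\mathbf P^{ij}$ acts by $\Pi^\perp$ in modes $i$ and $j$, by $\Pi$ in the other modes before $j$, and by the identity after $j$. Once the projectors are known, a query to $\mathbf P^{ij}\mathcal A$ costs one query to $\mathcal A$.

**Algorithm 1.** The input consists of $r\in\{1,2\}$ and a power of two $K<N$. Put $q=K^{d-r}$.

1. *Round one.* For each mode $j$, make $q$ probes with free mode $j$ and form the matrix $H_j$ of Lemma 3 with $R'=R$. Let $\Pi_{j,k}$ project onto its $k$ leading eigenvectors, with $\Pi_{j,k}=I$ for $k\ge N$. Set $\Pi_j=\Pi_{j,K}$.
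2. *Round two, exact part.* For each set of $r$ free modes, query all $q$ combinations of the $K$ leading eigenvectors in the other modes. This gives the core $\mathbf P\mathcal A$, and it gives $\mathcal A^0$ if $r=2$.
3. *Round two, random part.* If $r=1$, make the probes of Lemma 4. If $r=2$, make the probes of Lemma 5 for each $\mathbf P^{ij}\mathcal A$.
4. If $r=1$, take $\hat{\mathcal A}$ from Lemma 4. If $r=2$, set $\hat{\mathcal A}=\mathcal A^0+\sum_{i<j}\mathbf P^{ij}\hat{\mathcal T}^{ij}$, where $\hat{\mathcal T}^{ij}$ is the estimate of $\mathbf P^{ij}\mathcal A$ from Lemma 5.
5. Return a best approximation of $\hat{\mathcal A}$ in $\mathsf M$.

### 4.2. Computational complexity

Each round consists of at most $CK^{d-r}$ mutually independent queries, whatever the value of $N$. The algorithm does not need to know $\nu$.

The computation on the answers involves searches whose size is exponential in a power of $K$. Some dependence of this kind is unavoidable under the exponential time hypothesis, which excludes time $2^{o(\varepsilon^{-1/4})}$ for the rank-one problem even when the whole tensor is given [9].

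## 5. Error analysis

We begin with three lemmas on probes. They use the median-of-means estimator [16] and the small-ball method [15].

Let $Y_1,\dots,Y_q$ be independent probes of a tensor $\mathcal T$ of order at most $d$, with the same set $F$ of free modes. For a vector or matrix $Z$ on these modes, let $\mathcal T[Z]$ be the contraction of $\mathcal T$ with $Z$. With $\kappa=9^d$, (F1) gives

$$
\mathbb E\langle Y_t,Z\rangle^2=\|\mathcal T[Z]\|_F^2,\qquad\mathbb E\langle Y_t,Z\rangle^4\le\kappa\|\mathcal T[Z]\|_F^4. \tag{5.1}
$$

Call $S\subseteq\{1,\dots,q\}$ *large* if it omits at most $q/(4\kappa)$ indices. Below, $\gamma_1,\dots,\gamma_q$ are auxiliary independent standard Gaussians.

**Lemma 1.** *Let $\mathcal U$ be the outer product of a fixed $Z$ on the free modes with fixed unit vectors $u_i$, $i\notin F$. For every $h\ge1$, the probes give an estimate of $\langle\mathcal T,\mathcal U\rangle$ whose error is at most $C\|\mathcal T[Z]\|_F\sqrt{h/q}$ with probability at least $1-e^{-h}$.*

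*Proof.* Let $g_{t,i}$ be the vectors of probe $t$. The variable $\langle Y_t,Z\rangle\prod_{i\notin F}\langle g_{t,i},u_i\rangle$ has mean $\langle\mathcal T,\mathcal U\rangle$. By (5.1) and Cauchy–Schwarz, its second moment is at most $\kappa\|\mathcal T[Z]\|_F^2$.

If $q\ge\lceil8h\rceil$, form $\lceil8h\rceil$ groups of $\lfloor q/\lceil8h\rceil\rfloor$ samples and take the median of the group means. The claim follows from the inequalities of Chebyshev and Hoeffding. Otherwise, the estimate $0$ suffices. ∎

**Lemma 2.** *There is $c_0=c_0(d)>0$ with the following property. Let $\mathsf Z$ be a compact set on which $\|\mathcal T[Z]\|_F=1$, and suppose that*

$$
\mathbb E\sup_{Z\in\mathsf Z}\Big|\frac1q\sum_t\gamma_t\langle Y_t,Z\rangle\Big|\le c_0 .
$$

*Then, with probability at least $1-e^{-cq}$, we have $\frac1q\sum_{t\in S}\langle Y_t,Z\rangle^2\ge\frac14$ for all $Z\in\mathsf Z$ and all large $S$.*

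*Proof.* The function $\psi(s)=\min\{s^2,\kappa\}$ is $2\sqrt\kappa$-Lipschitz and satisfies $\psi(s)\ge s^2-s^4/(4\kappa)$. By (5.1), $\mathbb E\psi(\langle Y_t,Z\rangle)\ge3/4$.

Let $\Delta$ be the supremum over $\mathsf Z$ of the deviation of $\frac1q\sum_t\psi(\langle Y_t,Z\rangle)$ from its mean. Symmetrization and contraction give $\mathbb E\Delta\le Cc_0\le1/8$ for small $c_0$. Changing one probe changes $\Delta$ by at most $\kappa/q$, so $\Delta\le1/4$ with probability at least $1-e^{-cq}$. Passing to a large set removes at most a further $1/4$ from the average. ∎

**Lemma 3.** *Let $F=\{j\}$, $M=T_{(j)}$, $0\le R'\le R$ and $v^2=\sum_{l>R'}\sigma_l(M)^2$. If $q\ge C$, the probes give a matrix $H\succeq0$ such that, with probability at least $1-2e^{-cq}$,*

$$
MM^T\preceq H+\frac{Cv^2}{q}I\qquad\text{and}\qquad\sum_{l>R'}\lambda_l(H)\le Cv^2 .
$$

*Proof.* Among the matrices $\frac4q\sum_{t\in S}Y_tY_t^T$ with $S$ large, let $H$ minimize $\sum_{l>R'}\lambda_l(H)$. Let $E$ project onto the $R'$ leading left singular vectors of $M$. Then $\mathbb E\|(I-E)Y_t\|^2=v^2$. By the inequalities of Markov and Hoeffding, the indices with $\|(I-E)Y_t\|^2\le8\kappa v^2$ form a large set with probability at least $1-e^{-cq}$. This proves the second claim.

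For the first claim, put $\mu=C_1v^2/q$ and

$$
\mathsf Z=\{z\in\operatorname{range}M:\ \|M^Tz\|=1,\ \mu\|z\|^2\le1\}.
$$

The vector $\bar Y=\frac1q\sum_t\gamma_tY_t$ has covariance $MM^T/q$, and

$$
|\langle\bar Y,z\rangle|\le\|M^\dagger E\bar Y\|\,\|M^Tz\|+\|(I-E)\bar Y\|\,\|z\|.
$$

The expected supremum over $\mathsf Z$ is therefore at most $\sqrt{R'/q}+C_1^{-1/2}$. This includes the case $v=0$, where $(I-E)\bar Y=0$. For large $C_1$ and $q$, Lemma 2 applies. By homogeneity, it gives $\|M^Tz\|^2\le\max\{z^THz,\mu\|z\|^2\}$ on the range of $M$. Both $MM^T$ and $H$ vanish on the orthogonal complement of that range. ∎

From now on, $K\ge2R$ exceeds a sufficiently large constant. We apply Lemma 3 to round one, where $v\le\nu$ by the Eckart–Young theorem. Put $s_{j,k}=\|(I-\Pi_{j,k})A_{(j)}\|_2$. Then $s_{j,k}^2\le\lambda_{k+1}(H_j)+C\nu^2/q$, where eigenvalues beyond the $N$th are taken to be zero. Also $k\lambda_{k+1}\le2\sum_{k/2<l\le k}\lambda_l$ for even $k$. Hence, with probability at least $0.9$,

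$$
\sum_{k\in\{K,2K,4K,\dots,q\}}k\,s_{j,k}^2\le C\nu^2\qquad(j=1,\dots,d). \tag{5.2}
$$

The next two lemmas treat round two.

**Lemma 4.** *Let $r=1$, and suppose that (5.2) holds. The core $\mathbf P\mathcal A$ and $q$ new probes for each mode give a tensor $\hat{\mathcal A}$ with $\mathbf P\hat{\mathcal A}=\mathbf P\mathcal A$ such that $\|\hat{\mathcal A}-\mathcal A\|_\sigma\le C\nu/\sqrt q$ with probability at least $0.9$.*

*Proof.* For $k\in\{K,2K,\dots,q/2\}$, define

$$
\mathbf P_{j,k}=\Pi_{1,2k}\otimes\dots\otimes\Pi_{j-1,2k}\otimes(\Pi_{j,2k}-\Pi_{j,k})\otimes\Pi_{j+1,k}\otimes\dots\otimes\Pi_{d,k}.
$$

These projectors are orthogonal to $\mathbf P$, and $\mathbf P+\sum_{j,k}\mathbf P_{j,k}=\bigotimes_j\Pi_{j,q}$. The part of $\mathcal A$ outside the range of this sum has spectral norm at most $\sum_js_{j,q}\le C\nu/\sqrt q$.

Fix a nonzero $\mathbf P_{j,k}$. Its factors have rank at most $2k$. Taking a $1/(2d)$-net of the unit sphere of each factor's range gives at most $e^{C_2k}$ rank-one tensors $\mathcal U$. Each has $\|\mathcal A[u_j]\|_F\le s_{j,k}$. Apply Lemma 1 with free mode $j$ and $h=(C_2+1)k$. Except with probability $e^{-k}$, it estimates all the values $\langle\mathcal A,\mathcal U\rangle$ to within $Cs_{j,k}\sqrt{k/q}$.

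Let $\hat{\mathcal A}_{j,k}$ be a tensor in the range of $\mathbf P_{j,k}$ that minimizes the largest deviation from these estimates. Since $\mathbf P_{j,k}\mathcal A$ is a competitor,

$$
\|\hat{\mathcal A}_{j,k}-\mathbf P_{j,k}\mathcal A\|_\sigma\le Cs_{j,k}\sqrt{k/q}.
$$

The total failure probability is at most $2de^{-K}\le0.1$.

Set $\hat{\mathcal A}=\mathbf P\mathcal A+\sum_{j,k}\hat{\mathcal A}_{j,k}$. For arbitrary unit vectors $u_1,\dots,u_d$, the estimated blocks contribute at most

$$
\frac C{\sqrt q}\sum_j\sum_k\sqrt k\,s_{j,k}\,\|(\Pi_{j,2k}-\Pi_{j,k})u_j\|\le\frac{C\nu}{\sqrt q}
$$

to $|\langle\hat{\mathcal A}-\mathcal A,u_1\circ\dots\circ u_d\rangle|$, by Cauchy–Schwarz and (5.2). ∎

With matrix-valued queries we need nearly the same accuracy from $K$ times fewer probes, and Euclidean nets are too large for this. We use nets in metrics learned from the probes. Two factors are rounded together, and one of them then serves as an anchor for rounding the others. The idea of chaining robust mean estimators appears in [21].

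**Lemma 5.** *Suppose that $\|T_{(1)}\|_2\le w$, $\|T_{(2)}\|_2\le w$ and $\|\mathcal T\|_F^2\le Kw^2$, and let $q=K^{d-2}$. Then $Cq$ probes of type 2, made in one round, give a tensor $\hat{\mathcal T}$ such that*

$$
\|\hat{\mathcal T}-\mathcal T\|_\sigma\le\frac{Cw\log^3K}{\sqrt q}
$$

*with probability at least $1-1/(10d^2)$. The procedure does not use the value of $w$.*

*Proof.* If $w=0$, all probes vanish and the procedure returns zero, so assume $w>0$. Put $\Lambda=w\log^2K$. Let $h$ range over $1,2,4,\dots,h_*$, where $h_*$ is the largest power of two below $c_1q$ and $c_1\le1$ is a small constant. We use three independent batches of probes.

*Step 1: nets for the first two factors.* Take $q$ probes $Y_t$ with free modes $\{1,2\}$, and put $X_t=\gamma_tY_t/\sqrt q$. Then

$$
\sum_t\mathbb EX_tX_t^T=T_{(1)}T_{(1)}^T,\qquad\sum_t\mathbb EX_t^TX_t=T_{(2)}T_{(2)}^T.
$$

Let $p=2\lceil\log q\rceil$. For $i=1,2$ we have $\|T_{(i)}\|_{S_p}^p\le Kw^p$. By (F1), $(\mathbb E\|X_t\|_F^p)^{1/p}\le p^{(d-1)/2}w\sqrt{K/q}$. Hence (F3) gives

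$$
\mathbb E\Big\|\sum_tX_t\Big\|_2\le Cw\big(\sqrt p+p^{(d+1)/2}K^{(3-d)/2}\big)\le C\Lambda. \tag{5.3}
$$

Define the known seminorm $|Z|_Y=(\frac1q\sum_t\langle Y_t,Z\rangle^2)^{1/2}$. By (5.3), Lemma 2 applies to the set of $Z$ with $\|\mathcal T[Z]\|_F=1$ and $\|Z\|_*\le c\sqrt q/\Lambda$. Except with probability $e^{-cq}$, it follows that

$$
\|\mathcal T[Z]\|_F\le2|Z|_Y+C\Lambda\|Z\|_*/\sqrt q\qquad\text{for all }Z. \tag{5.4}
$$

The Gaussian width of $\{a\circ b:\|a\|=\|b\|=1\}$ in this seminorm is $\mathbb E_\gamma\|\sum_tX_t\|_2$. By Markov's inequality, it is at most $C\Lambda$ except with probability $1/(40d^2)$. Let $\mathsf N_h$ be a set of at most $e^h$ pairs of unit vectors with least covering radius in the seminorm. By (F2) and (5.4), if $(a,b)\in\mathsf N_h$ is nearest to $(u_1,u_2)$, then

$$
\|\mathcal T[u_1\circ u_2-a\circ b]\|_F\le C\Lambda/\sqrt h. \tag{5.5}
$$

*Step 2: nets for the other factors.* Call the first component $a$ of a pair in any $\mathsf N_h$ an *anchor*. There are at most $2e^{h_*}$ anchors. For each $j\ge3$, take $q$ new probes with free modes $\{1,j\}$. Contracted with an anchor $a$, they become probes of $\mathcal T\times_1a$ with free mode $j$. Moreover, $\|\mathcal T\times_1a\|_F\le w$. Lemma 3 with $R'=0$ gives matrices $H_{a,j}$ with

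$$
\|\mathcal T[a\circ z]\|_F^2\le z^TH_{a,j}z+Cw^2\|z\|^2/q,\qquad\operatorname{tr}H_{a,j}\le Cw^2 .
$$

This holds for all $a$, $j$ and $z$, except with probability $4de^{h_*-cq}$. We take $c_1\le c/2$, so this probability tends to zero with growing $K$.

In the seminorm defined by $H_{a,j}$, the unit sphere has Gaussian width at most $Cw$. Let $\mathsf N_h(a,j)$ be a set of at most $e^h$ unit vectors with least covering radius in this seminorm. By (F2), if $u_j'\in\mathsf N_h(a,j)$ is nearest to $u_j$, then

$$
\|\mathcal T[a\circ(u_j-u_j')]\|_F\le Cw/\sqrt h. \tag{5.6}
$$

*Step 3: chaining.* For a tuple $u=(u_1,\dots,u_d)$ of unit vectors, write $\mathcal V(u)=u_1\circ\dots\circ u_d$. Define $\phi_h(u)$ by replacing $(u_1,u_2)$ with the nearest $(a,b)\in\mathsf N_h$, and then each $u_j$, $j\ge3$, with the nearest point of $\mathsf N_h(a,j)$. The map $\phi_h$ takes at most $e^{dh}$ values.

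These replacements express $\mathcal V(u)-\mathcal V(\phi_h(u))$ as a sum of $d-1$ tensors, which we call *links*. Each link is the outer product of unit vectors with a matrix $Z$ on some pair of modes $\{1,j\}$. By (5.5) and (5.6), $\|\mathcal T[Z]\|_F\le C\Lambda/\sqrt h$.

Put $u^{h_*}=\phi_{h_*}(u)$ and $u^h=\phi_h(u^{2h})$ for $h<h_*$. Then

$$
\mathcal V(u)=\big(\mathcal V(u)-\mathcal V(u^{h_*})\big)+\sum_{h<h_*}\big(\mathcal V(u^{2h})-\mathcal V(u^h)\big)+\mathcal V(u^1).
$$

Take $q$ new probes for each pair $\{1,j\}$, $j\ge2$, and estimate the inner products of $\mathcal T$ with the three parts as follows.

- The first part is estimated by zero, with error at most $C\Lambda/\sqrt{h_*}\le C\Lambda/\sqrt q$.
- The links at level $h$ are determined by $u^{2h}$, so there are at most $de^{2dh}$ of them as $u$ varies. Lemma 1 with parameter $C_3h$ estimates each to within $C(\Lambda/\sqrt h)\sqrt{h/q}=C\Lambda/\sqrt q$.
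- The last part takes at most $e^d$ values, and $\|\mathcal T[a\circ b]\|_F\le w$. Lemma 1 with parameter $C_3$ estimates each to within $Cw/\sqrt q$.

For large $C_3$ and $K$, the failure probabilities of all three steps sum to at most $1/(10d^2)$. Adding the estimates gives a known function $f$ with

$$
\sup_u|f(u)-\langle\mathcal T,\mathcal V(u)\rangle|\le C\Lambda\log q/\sqrt q .
$$

Let $\hat{\mathcal T}$ minimize $\sup_u|f(u)-\langle\hat{\mathcal T},\mathcal V(u)\rangle|$. Since $\mathcal T$ is a competitor, the claim follows. ∎

We can now prove the upper bounds.

**Theorem 2.** *Fix $d\ge3$ and $R\ge1$, and let $0<\varepsilon\le1$. An $\varepsilon$-best approximation of any $\mathcal A$ can be found with probability at least $2/3$, in at most two rounds, from either*

- *$C\min\{N,\varepsilon^{-2/d}\}^{d-1}$ queries of type 1, or*
- *$C\min\{N,\varepsilon^{-2/d}\}^{d-2}\log^6(2/\varepsilon)$ queries of type 2.*

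*Proof.* Run Algorithm 1 and suppose that (5.2) holds. The projectors then satisfy the hypothesis of Theorem 1 with $w^2=C\nu^2/K$, where we may take $C\ge2$.

If $r=1$, Lemma 4 gives $\delta\le C\nu K^{-(d-1)/2}$. By Theorem 1, the excess squared error is at most $C\nu^2K^{-d/2}$. This is at most $\varepsilon\nu^2$ for some admissible $K\le C\varepsilon^{-2/d}$.

If $r=2$, the matricizations of $\mathbf P^{ij}\mathcal A$ in modes $i$ and $j$ have norm at most $w$. The $l$th singular value of $\Pi_i^\perp A_{(i)}$ is at most $\min\{w,\sigma_l(A_{(i)})\}$, so

$$
\|\mathbf P^{ij}\mathcal A\|_F^2\le Rw^2+\nu^2\le Kw^2 .
$$

Lemma 5 thus applies to every term of the sum in (4.1), after renumbering the modes. Applying $\mathbf P^{ij}$ does not increase spectral norms, and $\mathbf P\mathbf P^{ij}=0$. Hence $\mathbf P\hat{\mathcal A}=\mathbf P\mathcal A$ and $\delta\le C\nu K^{-(d-1)/2}\log^3K\le Cw$. The excess squared error is at most $C\nu^2K^{-d/2}\log^3K$. This is at most $\varepsilon\nu^2$ for some admissible $K\le C(\varepsilon^{-1}\log^3(2/\varepsilon))^{2/d}$.

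In both cases, the success probability is at least $0.8$. If the required $K$ is at least $N$, we instead read the whole tensor in one round with $N^{d-r}$ queries. ∎

## 6. Lower bounds

The hard inputs contain a random tensor with a planted rank-one term. We first show that this term stays hidden from adaptive queries. Statements of this kind are proved in [10] for matrices and in [12] for vector contractions in tensor PCA. We need one that covers matrix-valued queries, and we give a complete proof.

Orthogonalizing the measurements and truncating the likelihood follow [10]. Splitting each measurement into many weak observations is a discrete form of the identity of Kadota, Zakai and Ziv [22]; continuous observation is also used in [12].

Let $\Omega=(\mathbb S^{n-1})^d$ carry the uniform measure, and write $\mathcal V(x)=x_1\circ\dots\circ x_d$. For an orthogonal projector $P$ on $(\mathbb R^n)^{\otimes d}$, let $F_j(x)$ be the symmetric matrix of the quadratic form

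$$
v\mapsto\|P(x_1\circ\dots\circ x_{j-1}\circ v\circ x_{j+1}\circ\dots\circ x_d)\|_F^2,
$$

and let $\bar F_j$ be its mean over $\Omega$. Clearly $0\preceq\bar F_j\preceq I$.

**Lemma 6.** *If $\operatorname{rank}P\le\rho n^d$, then $\operatorname{tr}\bar F_j\le\rho n$. Moreover, there is a closed set $\Omega_P\subseteq\Omega$ of measure at least $1/2$ such that, for all $x\in\Omega$,*

$$
\|P\mathcal V(x)\|_F^2\le C\Big(\rho+\sum_jx_j^T\bar F_jx_j+\operatorname{dist}(x,\Omega_P)^4\Big).
$$

*Proof.* We have $\operatorname{tr}\bar F_j/n=\mathbb E\,x_j^T\bar F_jx_j=\mathbb E\|P\mathcal V(x)\|_F^2\le\rho$.

Each entry of $F_j(x)$ has the form $z^TBz$, where $z=\bigotimes_{i\ne j}x_i$ and $B$ is the corresponding block of $P$. As a function of one factor $x_i$, it is a quadratic form whose matrix has Frobenius norm at most $\|B(I\otimes z')\|_F$. Here $z'$ is the product of the other $d-2$ factors, so $\mathbb E\|B(I\otimes z')\|_F^2=n^{2-d}\|B\|_F^2$. The Efron–Stein inequality and (F4) give $\operatorname{Var}(z^TBz)\le2dn^{-d}\|B\|_F^2$. Summing over the blocks, we get $\mathbb E\|F_j-\bar F_j\|_F^2\le2d\rho$.

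By Markov's inequality, the set

$$
\Omega_P=\Big\{y:\ \|P\mathcal V(y)\|_F^2+\sum_jy_j^T\bar F_jy_j+\sum_j\|F_j(y)-\bar F_j\|_F^2\le8d^2\rho\Big\}
$$

has measure at least $1/2$. Let $y\in\Omega_P$ be nearest to $x$, and put $e_j=x_j-y_j$ and $\Delta=\operatorname{dist}(x,\Omega_P)$. Expand $P\mathcal V(y+e)$ by multilinearity. The constant term has norm at most $C\sqrt\rho$. The terms with two or more factors $e_j$ have total norm at most $C\Delta^2$. The term linear in $e_j$ has squared norm

$$
e_j^TF_j(y)e_j\le2x_j^T\bar F_jx_j+2y_j^T\bar F_jy_j+C\sqrt\rho\,\Delta^2\le2x_j^T\bar F_jx_j+C(\rho+\Delta^4).
$$

Combining these bounds proves the lemma. ∎

**Lemma 7.** *For $d\ge3$ and $\theta\ge1$, there are $\rho>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let*

$$
\mathcal G=\sqrt{\theta n}\,\mathcal V(x)+\mathcal W,
$$

*where $x$ is uniform on $\Omega$ and $\mathcal W$ is an independent tensor of independent standard Gaussians. Suppose that an algorithm adaptively chooses at most $\rho n^d$ tensors $\mathcal Q_s$ and observes $\langle\mathcal Q_s,\mathcal G\rangle$. If $P$ projects onto their span, then $\|P\mathcal V(x)\|_F^2\le1/\theta$ with probability at least $0.9$.*

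*Proof.* We may assume that the algorithm is deterministic and chooses exactly $m=\lfloor\rho n^d\rfloor$ orthonormal tensors. The variables $\langle\mathcal Q_s,\mathcal W\rangle$ are then independent standard Gaussians, independent of $x$. Write $\mathcal V=\mathcal V(x)$ and $S_s=\sum_{t\le s}\langle\mathcal Q_t,\mathcal V\rangle^2$. Let $\eta\le1/\theta$ be a constant to be chosen, and put $b=\theta\eta n$. All terms $o(1)$ below refer to $n\to\infty$ and are uniform over algorithms.

*Step 1: a modified experiment.* We switch the signal off once $S_s$ exceeds $\eta$. Put

$$
\xi_s=\sqrt{\theta n}\,\langle\mathcal Q_s,\mathcal V\rangle\,\mathbf 1\{S_s\le\eta\},\qquad\tau=\max\{0\le s\le m:S_s\le\eta\}.
$$

Fix an integer $L\ge\max\{b,mb^2\}$. At step $s$, generate $z_{s,l}=\xi_s/\sqrt L+g_{s,l}$ for $l=1,\dots,L$, with new standard Gaussians $g_{s,l}$. Give the algorithm the answer $y_s=L^{-1/2}\sum_lz_{s,l}$. The two experiments can be coupled to agree until $S_s$ first exceeds $\eta$. It therefore suffices to show that $\mathbb P(S_m>\eta)\le0.1$ in the modified one.

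Let $\mathbb P_0$ be the law under which $z$ is standard Gaussian and independent of $x$. The density of $\mathbb P$ with respect to $\mathbb P_0$ is $\exp\sum_s(\xi_sy_s-\xi_s^2/2)$. Each $\xi_s$ is determined by $x$ and the earlier answers, and $\sum_s\xi_s^2\le b$. The second moment of the density under $\mathbb P_0$ is thus at most $e^b$, and every event $\mathsf E$ satisfies

$$
\mathbb P(\mathsf E)\le\big(e^b\,\mathbb P_0(\mathsf E)\big)^{1/2}. \tag{6.1}
$$

Under $\mathbb P_0$, the projector $P$ is independent of $x$. By (F4) and (6.1), $\operatorname{dist}(x,\Omega_P)^2\le C\theta\eta$ with $\mathbb P$-probability $1-o(1)$. Hence

$$
\mathbb E\operatorname{dist}(x,\Omega_P)^4\le C\theta^2\eta^2+o(1). \tag{6.2}
$$

*Step 2: the information on a single factor is of second order in $\eta$.* Let $D_j$ be the relative entropy of the law of $(x_j,z)$ under $\mathbb P$ with respect to its law under $\mathbb P_0$.

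Given $x_j$ and the earlier coordinates of $z$, the variable $z_{s,l}$ is a mixture of the laws $N(\xi/\sqrt L,1)$, where $\xi$ has the conditional law of $\xi_s$. Let $\xi'$ be an independent copy of $\xi$. The relative entropy of the mixture with respect to $N(0,1)$ is at most its $\chi^2$-divergence, which is

$$
\mathbb Ee^{\xi\xi'/L}-1\le(\mathbb E\xi)^2/L+b^2/L^2 .
$$

Sum over $s$ and $l$ by the chain rule. Then use Jensen's inequality to pass to the larger $\sigma$-field $\mathscr F=\sigma(x_j,z,\tau)$. Both $\mathcal Q_s$ and $\mathbf 1\{S_s\le\eta\}=\mathbf 1\{s\le\tau\}$ are $\mathscr F$-measurable, so Bessel's inequality gives

$$
D_j\le1+\sum_s\mathbb E\big(\mathbb E[\xi_s\mid\mathscr F]\big)^2\le1+\theta n\,\mathbb E\big\|\mathbb E[\mathcal V\mid\mathscr F]\big\|_F^2\le1+\theta n\,\mathbb E\langle\mathcal T,\mathcal V\rangle^2 .
$$

Here $\mathcal T=\mathcal T(x_j,z,\tau)$ is $\mathbb E[\mathcal V\mid\mathscr F]$ normalized to unit Frobenius norm, and is zero when this expectation vanishes.

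Fix $t\in\{0,\dots,m\}$ and work under $\mathbb P_0$. Since $d\ge3$, there are two modes $i,i'$ different from $j$. Conditionally on $z$ and on all factors except $x_i$ and $x_{i'}$, we have $\langle\mathcal T(x_j,z,t),\mathcal V\rangle=x_i^TBx_{i'}$ for a fixed matrix with $\|B\|_F\le1$. By (F4),

$$
\mathbb E_0\exp(n\,x_i^TBx_{i'}/2)\le\mathbb E_0\exp(n\|Bx_{i'}\|^2/8)\le e^{1/4}.
$$

So $|x_i^TBx_{i'}|>4\theta\eta$ has $\mathbb P_0$-probability at most $3e^{-2b}$. A union bound over $t$, followed by (6.1), gives $\mathbb P(|\langle\mathcal T,\mathcal V\rangle|>4\theta\eta)=o(1)$. Consequently,

$$
D_j/n\le16\theta^3\eta^2+o(1). \tag{6.3}
$$

*Step 3: conclusion.* The matrix $\bar F_j$ is a function of $z$. The variational formula for relative entropy and (2.1) give

$$
\frac n4\,\mathbb E\,x_j^T\bar F_jx_j\le D_j+\frac{\rho n}2 .
$$

Together with Lemma 6, (6.2) and (6.3), this shows that

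$$
\mathbb ES_m\le C_4(\rho+\theta^3\eta^2)+o(1),
$$

where $C_4\ge1$ depends only on $d$. Choose $\eta=1/(40C_4\theta^3)$ and $\rho=\eta/(40C_4)$. Then $\mathbb ES_m\le\eta/20+o(1)$, and Markov's inequality finishes the proof. ∎

Taking $\mathcal G$ itself as the input would give only $Q_1\ge c/\varepsilon$. To reach the right exponent, we add it to a known tensor that has a whole sphere of best rank-one approximations. The hidden term then affects the optimal error to first order.

**Theorem 3.** *Fix $d\ge3$ and $R\ge1$. For $r\in\{1,2\}$, $0<\varepsilon\le1$ and all $N$,*

$$
Q_r(\varepsilon,N)\ge c\min\{N,\varepsilon^{-2/d}\}^{d-r}.
$$

*The bound remains true when the inputs are restricted to symmetric tensors.*

*Proof.* We treat $R=1$ first. Write a vector of $\mathbb R^{1+dn}$ as $v=(v_0,v_1,\dots,v_d)$, with $v_0\in\mathbb R$ and $v_j\in\mathbb R^n$. With $\mathcal G$ as in Lemma 7, let $\mathcal A$ be the symmetric tensor of the form

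$$
v_0^{d-2}\sum_{j=1}^d\|v_j\|^2+n^{(1-d)/2}\langle\mathcal G,v_1\circ\dots\circ v_d\rangle. \tag{6.4}
$$

Let $\mathcal B$ be the symmetric tensor of the first summand. Then $\|\mathcal B\|_F^2=dn/\binom d2\le n$. By Banach's theorem [23], the spectral norm of a symmetric tensor is the maximum modulus of its form on the unit sphere. Thus

$$
\|\mathcal B\|_\sigma=\beta:=\frac2d\Big(1-\frac2d\Big)^{(d-2)/2},
$$

and this value is attained at every unit vector with $v_0=\sqrt{1-2/d}$.

A union bound over nets gives a constant $\omega=\omega(d)$ such that $\|\mathcal W\|_\sigma\le\omega\sqrt n$ with probability $1-o(1)$. Define $\theta$ by $(\sqrt2/d)^d(\sqrt\theta-\omega)=\omega+2$. With probability $1-o(1)$, we also have $\|\mathcal G\|_F\le2n^{d/2}$, and hence $\nu^2\le\|\mathcal A\|_F^2\le9n$. Evaluating (6.4) at $v_0=\sqrt{1-2/d}$ and $v_j=(\sqrt2/d)x_j$ gives

$$
\|\mathcal A\|_\sigma\ge\beta+(\omega+2)n^{1-d/2}. \tag{6.5}
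$$

Suppose that an algorithm makes $q$ queries of type $r$ and returns $\lambda\mathcal U$, where $\mathcal U$ is a rank-one tensor of unit norm. Each answer has at most $(dn)^r$ entries that depend on $\mathcal G$, and each of them is an affine function of $\mathcal G$. Furthermore,

$$
\langle\mathcal A,\mathcal U\rangle=\langle\mathcal B,\mathcal U\rangle+n^{(1-d)/2}\langle\mathcal G,\mathcal U'\rangle,
$$

where $\mathcal U'$ is determined by $\mathcal U$ and is an average of $d!$ rank-one tensors of norm at most one. We count $\mathcal U'$ as one more measurement.

If $q(dn)^r+1\le\rho n^d$, Lemma 7 gives $|\langle\mathcal V(x),\mathcal U'\rangle|\le\theta^{-1/2}$ with probability at least $0.9$. In that case,

$$
|\langle\mathcal A,\mathcal U\rangle|\le\beta+(\omega+1)n^{1-d/2}.
$$

Since $\nu^2=\|\mathcal A\|_F^2-\|\mathcal A\|_\sigma^2$, it follows from (6.5) that, with probability at least $0.9-o(1)$,

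$$
\|\mathcal A-\lambda\mathcal U\|_F^2-\nu^2\ge\|\mathcal A\|_\sigma^2-\langle\mathcal A,\mathcal U\rangle^2\ge\beta n^{1-d/2}. \tag{6.6}
$$

Now choose

$$
n=\Big\lfloor\min\Big\{\frac{N-R}d,\ \Big(\frac\beta{18\varepsilon}\Big)^{2/d}\Big\}\Big\rfloor ,
$$

and pad $\mathcal A$ with zeros. Restricting the output to the original indices does not increase its error. We have $\varepsilon\nu^2\le9\varepsilon n\le\beta n^{1-d/2}/2$, so (6.6) means that the algorithm fails. Hence $Q_r\ge cn^{d-r}$ whenever $n$ exceeds a constant. Otherwise $\min\{N,\varepsilon^{-2/d}\}$ is bounded, and the claim follows from $Q_r\ge1$.

For $R>1$, keep $\nu$ for the rank-one error of $\mathcal A$. Let $\mathcal A'$ be the direct sum of $\mathcal A$ and a diagonal tensor with $R-1$ diagonal entries equal to a large number $t$. The optimal error of $\mathcal A'$ in $\mathsf M$ is at most $\nu$. A successful output $\mathcal X$ therefore satisfies $\|\mathcal A'-\mathcal X\|_F^2\le(1+\varepsilon)\nu^2\le18n$.

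Let $\mathcal X^\circ$ be the restriction of $\mathcal X$ to the indices of $\mathcal A$. Each $X_{(j)}$ has a submatrix

$$
\begin{pmatrix}E&E'\\E''&X^\circ_{(j)}\end{pmatrix},\qquad\|E-tI_{R-1}\|_F,\ \|E'\|_F,\ \|E''\|_F\le\sqrt{18n}.
$$

This submatrix has rank at most $R$, so $X^\circ_{(j)}-E''E^{-1}E'$ has rank at most one. Thus each $X^\circ_{(j)}$ is within $Cn/t$ of a matrix of rank at most one. Projecting every mode of $\mathcal X^\circ$ onto a leading left singular vector of $X^\circ_{(j)}$ gives a tensor $\lambda\mathcal U$ within $Cn/t$ of $\mathcal X^\circ$, without further queries.

If $t$ is large in terms of $n$, then $\|\mathcal A-\lambda\mathcal U\|_F^2-\nu^2<\beta n^{1-d/2}$. A query to $\mathcal A'$ costs one query to $\mathcal A$, so (6.6) again rules out success when $q(dn)^r+1\le\rho n^d$. ∎

Theorems 2 and 3 together prove (1.1). In particular, suppose that HOSCF, its Rayleigh quotient variant iHOSCF, ASVD or GRQI is run with any restart rule, and accesses the tensor only through its TTVc operations. To guarantee an $\varepsilon$-best approximation with probability $2/3$, it needs a total of at least $c\min\{N,\varepsilon^{-2/d}\}^{d-2}$ iterations in the worst case. For HOPM, the exponent is $d-1$.

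## 7. Conclusions

For every fixed order $d\ge3$ and fixed rank, we have determined the worst-case number of TTVc operations needed for an $\varepsilon$-best approximation. In large dimension, it is $\Theta(\varepsilon^{-2+2/d})$ for vector-valued operations. For the matrix-valued operations of HOSCF, it is $\varepsilon^{-2+4/d}$ up to logarithms. Two rounds attain these bounds, so in this cost model decoupling loses at most a constant factor in the first case and a polylogarithmic factor in the second.

It remains open whether one round suffices, whether the logarithms can be removed, and how the optimal count depends on the rank. It would also be useful to find fast substitutes for the searches in Algorithm 1 on the tensors that arise in applications.
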